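\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

\def\RB{\mathbb{R}}
\def\FC{\mathcal{F}}
\def\EC{\mathcal{E}}
\def\tN{\tilde{N}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}

\begin{document}

\title{Sharp integrability thresholds for dynamic robust duality in utility maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dynamic duality of {\O}ksendal and Sulem links two statements about a wealth process $X$ and a martingale density $G$ in an It\^o--L\'evy market:
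\begin{enumerate}
\item $X$ replicates the claim $-V'(G(T))$, where $V$ is conjugate to the utility function;
\item $X$ and $G$ solve the primal and the dual problem.
\end{enumerate}
The passage from (i) to (ii) rests on the square integrability of both processes.

In the first part we find how far this assumption can be weakened, for logarithmic and power utilities in three markets with constant coefficients. Let $X$ be square integrable, and require only $E[G(T)^2/\log^\beta(e+G(T))]<\infty$, with $\beta\ge0$. In a jump diffusion with one jump size, (i) implies (ii) only for $\beta=0$. For a Black--Scholes stock in a filtration with independent jumps, it does so exactly for $\beta\le2$ if the jump activity is infinite, and exactly for $\beta\le3$ if it is finite and nonzero. Past these thresholds, non-optimal solutions of (i) approximate every square integrable wealth process, and every martingale density, whose logarithm has bounded jumps.

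In the second part the drift is uncertain. If the penalty grows at most quadratically and the coefficients are bounded, the robust optimality system forces $X$ to be optimal against the selected drift, assuming only that $\sup X$ is integrable. For every other smooth convex penalty this fails, already for logarithmic utility and a Black--Scholes stock with independent jumps in the filtration.
\end{abstract}

\section{Introduction}\label{sec1}

This paper determines how much integrability is needed to pass from the first order condition of utility maximization to optimality, with and without model uncertainty.

We begin with the classical relation. Let $U:(0,\infty)\to\RB$ be strictly increasing, strictly concave and $C^1$, with $U'(0^+)=\infty$ and $U'(\infty)=0$, and put
\[
V(y):=\sup_{x>0}\{U(x)-xy\}\;;\;y>0 .
\]
Under the conditions of Kramkov and Schachermayer \cite{KS}, the optimal wealth $X$ and the dual optimizer $G$ satisfy
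\begin{equation}\label{foc}
G(T)=U'(X(T)),\quad\text{i.e.}\quad X(T)=-V'(G(T)),
\end{equation}
and $XG$ is a martingale.

For It\^o--L\'evy markets, {\O}ksendal and Sulem \cite{OS} identify $G$ and $X$ with the adjoint processes of the primal and the dual problem. They also obtain a converse: a scenario is optimal as soon as the claim $-V'(G(T))$ can be replicated \cite[Propositions 2.3, 2.6 and 2.7]{OS}. Their processes are square integrable. In particular, their definition of an admissible portfolio includes
\begin{equation}\label{L2}
E[U'(X(T))^2]<\infty .
\end{equation}
The same hypothesis appears, for utilities on the real line, in \cite[Theorem 3.5]{HHIRZ}. It must be checked case by case, so one would like to weaken it.

In Section \ref{sec2} we keep $E[\sup_tX(t)^2]<\infty$, let $G$ be a true martingale, and replace \eqref{L2} by
\[
E\big[G(T)^2/\log^\beta(e+G(T))\big]<\infty\;;\;\beta\ge0 .
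\]
For logarithmic and power utilities and constant coefficients, Theorem \ref{main} gives the following answer.
\begin{center}
\begin{tabular}{l|c}
Market & \eqref{foc} implies optimality iff\\ \hline
Jump diffusion with one jump size & $\beta=0$\\
Black--Scholes stock, outside jumps of infinite activity & $\beta\le2$\\
Black--Scholes stock, outside jumps of finite activity & $\beta\le3$
\end{tabular}
\end{center}
The first line says that \eqref{L2} cannot be improved in the generality of \cite{OS}. The second is a case of an exact integral test for pairs of moment conditions. The positive statements hold for every utility function and for random bounded coefficients (with a bounded market price of risk in the third line). Past the threshold, \eqref{foc} says almost nothing about the portfolio. Its solutions come arbitrarily close, in mean square, to every square integrable wealth process whose logarithm has bounded jumps.

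In Section \ref{sec3} we turn to the robust system of \cite{OS}, where the drift is perturbed by $\mu$ at a cost $\rho(\mu)$. The additional first order condition ties $\mu$ to the portfolio. We show that this makes square integrability of $X$ and $G$ unnecessary when $\rho$ grows at most quadratically, and that no other penalty has this property (Theorem \ref{robust}).

It is known that first order conditions can have non-optimal solutions. Schachermayer \cite{S} and Delbaen and Schachermayer \cite{DS} showed that a positive local martingale may be a true martingale under one martingale measure and not under another. \v{C}ern\'y and Kallsen \cite{CK} found a martingale measure with attainable density which is not variance-optimal. Frei, Mocha and Westray \cite{FMW} constructed non-optimal solutions of the quadratic BSDE for power utility. These are the closest results we know. To our knowledge the thresholds, the approximation statement and the dichotomy for penalties are new.

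We borrow several ideas. Proposition \ref{test} is a weak tail argument in the tradition of \cite{AGY}. Hulley and Ruf \cite{HR} showed that large overshoots defeat such arguments, and this is what happens in the jump diffusion. Proposition \ref{finite} uses a discrete version of F\"ollmer's measure \cite{F}. The alternating moves in Proposition \ref{stair} are modeled on the staircase laminates used to build very weak solutions of elliptic equations \cite{Fa,AFS}.

\section{Dynamic duality beyond square integrability}\label{sec2}

\subsection{Solutions, optimality and replicability}

Let $B$ be a Brownian motion and $N$ an independent Poisson random measure with L\'evy measure $\nu$ on $\RB_0=\RB\setminus\{0\}$. Put $\tN(dt,d\zeta)=N(dt,d\zeta)-\nu(d\zeta)dt$, and use the augmented filtration of $(B,N)$ on $[0,T]$. The interest rate is zero. The stock has predictable drift $b$, volatility $\sigma$ and jump coefficient $\gamma>-1$, and we assume throughout that
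\begin{equation}\label{bdd}
|b(t)|+\sigma^2(t)+\int\gamma^2(t,\zeta)\nu(d\zeta)\quad\text{is bounded.}
\end{equation}
A \emph{wealth process} is a strictly positive process of the form
\begin{equation}\label{X}
dX(t)=h(t)\Big[b(t)dt+\sigma(t)dB(t)+\int\gamma(t,\zeta)\tN(dt,d\zeta)\Big]\;;\;X(0)=x,
\end{equation}
where the amount $h$ held in the stock is predictable and $\int_0^Th^2dt<\infty$ a.s. A \emph{density} is a process
\begin{equation}\label{G}
dG(t)=G(t^-)\Big[\theta_0(t)dB(t)+\int\theta_1(t,\zeta)\tN(dt,d\zeta)\Big]\;;\;G(0)=y>0,
\end{equation}
where, as in \cite{OS}, the scenario $\theta$ is predictable, $\theta_1>-1$, and
\begin{equation}\label{Theta}
E\int_0^T\Big\{\theta_0^2+\int\theta_1^2\,d\nu\Big\}dt<\infty,\qquad b+\sigma\theta_0+\int\gamma\theta_1\,d\nu=0 .
\end{equation}
By the product rule, $M:=XG$ is a positive local martingale, hence a supermartingale. The primal problem is to maximize $E[U(X(T))]$ for given $x$. The dual problem is to minimize $E[V(G(T))]$ for given $y$.

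We write $Y^*(t)=\sup_{s\le t}|Y(s)|$ and $Y^*=Y^*(T)$. The letters $c,C$ denote positive constants which may change from line to line.

\begin{definition}[Solutions]
A \emph{solution} is a pair consisting of a wealth process $X$ and a density $G$ such that $E[X^*]<\infty$, $G$ is a martingale and \eqref{foc} holds. Its \emph{defect} is $\delta:=xy-E[M(T)]\ge0$. It is \emph{optimal} if $X$ solves the primal problem and $G$ solves the dual problem, and \emph{spurious} if neither does.
\end{definition}

Given a solution, the triples $(G,G\theta_0,G\theta_1)$ and $(X,h\sigma,h\gamma)$ satisfy the constrained forward-backward equations of \cite[Propositions 2.3 and 2.6]{OS}. Only the integrability requirements differ.

\begin{lemma}\label{verif}
A solution with $\delta=0$ is optimal. Any optimizers for the same $x$ and $y$ have terminal values $X(T)$ and $G(T)$.
\end{lemma}
\dproof
By concavity, $U(X(T))-U(x)$ lies between $G(T)(X(T)-x)$ and $U'(x)(X(T)-x)$. So $U(X(T))$ and $V(G(T))=U(X(T))-M(T)$ are integrable. For competitors $\tilde X$ and $\tilde G$ we have
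\[
U(\tilde X(T))\le V(G(T))+\tilde X(T)G(T),\qquad V(\tilde G(T))\ge U(X(T))-X(T)\tilde G(T),
\]
with equality only where $\tilde X(T)=X(T)$, respectively $\tilde G(T)=G(T)$. Both products have expectation at most $xy=E[M(T)]$.
\fproof

\begin{definition}[Gauges]
A \emph{gauge} is a function $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(1)>0$ such that, for some $1<c_0\le c_1<\infty$,
\[
a^{c_0}\Phi(x)\le\Phi(ax)\le a^{c_1}\Phi(x)\;;\;a\ge1,\ x\ge0 .
\]
We write $Y\in S^\Phi$ if $E[\Phi(Y^*)]<\infty$, and use the notation $S^2$ when $\Phi(x)=x^2$.
\end{definition}

From now on $\Phi$ and $\Psi$ are gauges, with common exponents $c_0,c_1$. Our main example is
\[
\Psi_\beta(y):=y^2/\log^\beta(e^{2\beta+1}+y)\;;\;\beta\ge0 .
\]
Integration by parts gives
\begin{equation}\label{hardy}
\int_0^y\frac{d\Psi(v)}{v}\le\frac{c_0}{c_0-1}\,\frac{\Psi(y)}{y}.
\end{equation}
For a positive martingale $G$, Doob's inequality gives $vP(G^*\ge2v)\le E[G(T);G(T)\ge v]$. By \eqref{hardy}, therefore, $G\in S^\Psi$ if and only if $E[\Psi(G(T))]<\infty$.

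\subsection{Verification for continuous prices}

Solutions in $S^2\times S^2$ are optimal, because $M^*$ is then integrable. We prove two improvements of this fact.

\begin{proposition}[Integral test]\label{test}
Suppose that $\gamma=0$ and
\begin{equation}\label{osgood}
\int_1^\infty\frac{du}{\Phi^{-1}(u)\Psi^{-1}(u)}=\infty .
\end{equation}
Then every solution in $S^\Phi\times S^\Psi$ is optimal.
\end{proposition}
\dproof
Let $a>x$ and $v>y$. Let $\tau$ be the first time at which $X\ge a$ or $G>v$, with $\tau=T$ if there is none. As $X$ is continuous, $M\le aG^*$ on $[0,\tau]$, so $E[M(\tau)]=xy$. Since $\tau=T$ on $\{X^*<a,\ G^*\le v\}$,
\[
\delta\le av\,P(X^*\ge a)+a\,E[G^*;G^*>v].
\]
Take $a=\Phi^{-1}(u)$ and $v=\Psi^{-1}(u)$, divide by $av$, and integrate over $u>u_0:=\Phi(x)+\Psi(y)$. By \eqref{hardy},
\[
\delta\int_{u_0}^\infty\frac{du}{\Phi^{-1}(u)\Psi^{-1}(u)}\le E[\Phi(X^*)]+CE[\Psi(G^*)]<\infty .
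\]
Hence $\delta=0$.
\fproof

For $\Phi(x)=x^2$ and $\Psi=\Psi_\beta$ the integrand is comparable at infinity to $1/(u\log^{\beta/2}u)$, so \eqref{osgood} means $\beta\le2$. Finite jump activity gains one more logarithm.

\begin{proposition}[Finite activity]\label{finite}
Suppose that $\gamma=0$, $\sigma>0$, $b/\sigma$ is bounded and $\lambda:=\nu(\RB_0)\in(0,\infty)$. Then every solution in $S^2\times S^{\Psi_3}$ is optimal.
\end{proposition}
\dproof
Write $G=ZL$ with $Z=\EC(-\int(b/\sigma)dB)$. All moments of $Z^*$ are finite, and $XZ$ is a continuous supermartingale. Let $T_0=0<T_1<T_2<\dots$ be the jump times of $N$, and $D_n=\{T_n\le T\}$. A subscript $n$ on a process denotes its value at $T_n\wedge T$. With $\lambda_\theta:=\int(1+\theta_1)d\nu\ge0$,
\begin{equation}\label{Lbetween}
L(t^-)=L_{n-1}\exp\int_{T_{n-1}}^t(\lambda-\lambda_\theta(s))ds\;;\;T_{n-1}<t\le T_n\wedge T .
\end{equation}

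\emph{Step 1: the sequence $(M_n)$ is a martingale.} On $\{L_{n-1}\le j\}$, between the times $T_{n-1}\wedge T$ and $T_n\wedge T$, the local martingale $M$ is dominated by the integrable variable $je^{\lambda T}X^*Z^*+M_n$. Since $j$ is arbitrary, the claim follows. The measures $dP_n:=M_ndP$ therefore have mass $xy$, and $P_n=P_k$ on $\FC_{T_k\wedge T}$ for $k\le n$. Moreover
\begin{equation}\label{PnDn}
P_n(D_n)=xy-E[M(T);D_n^c]\ge\delta .
\end{equation}

\emph{Step 2: a summable sequence.} Put
\[
\xi_n:=\one_{D_n}\Big(\frac{X_n}{Z_nL_{n-1}}+\frac{\Psi_3(G_n)}{M_n}+\frac{Z_n}{L_n}+(T_n-T_{n-1})\Big),\qquad e_n:=E[M_n\xi_n].
\]
We claim that $\sum e_n<\infty$. For any adapted increasing c\`adl\`ag process $A\ge0$,
\begin{equation}\label{sumA}
E\sum_{n\ge1}A_n\one_{D_{n-1}}\le(2+\lambda T)E[A(T)].
\end{equation}
Indeed, on $D_{n+1}$ we bound $A_n$ by $A(T_{n+1}^-)$ and use the compensation formula. At most two terms remain.

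By compensation and \eqref{Lbetween}, the first term of $\xi_n$ contributes
\[
E\Big[X_n^2\frac{L_n}{L_{n-1}};D_n\Big]=E\int_{T_{n-1}\wedge T}^{T_n\wedge T}X^2(t)\frac{L(t^-)}{L_{n-1}}\lambda_\theta(t)dt\le e^{\lambda T}E[(X^*_n)^2;D_{n-1}],
\]
where we used $\int\lambda_\theta\exp(-\int\lambda_\theta)\,dt\le1$. The second and third terms contribute $E[\Psi_3(G_n);D_n]$ and $E[X_nZ_n^2;D_n]$. These three sequences are summable by \eqref{sumA}, applied to $(X^*)^2$, $\Psi_3(G^*)$ and $X^*(Z^*)^2$. By Step 1, the contributions of the fourth term add up to at most $xyT$.

\emph{Step 3: a jump which comes quickly must be large.} Let $r_n:=L_n/L_{n-1}$ and $u,v>0$. Compensation and the supermartingale property of $XZ$ give
\begin{align}\label{quick}
P_n(D_n,\ r_n\le u,\ T_n-T_{n-1}\le v)&\le uE[L_{n-1}X_nZ_n;\,D_n,\ T_n\le T_{n-1}+v]\nonumber\\
&\le u\lambda\int_0^vE\big[L_{n-1}(XZ)((T_{n-1}+t)\wedge T)\big]dt\le\lambda uv\,xy .
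\end{align}

\emph{Step 4: conclusion.} Suppose $\delta>0$. Then $e_n>0$ by \eqref{PnDn}. Set
\[
K=1+\frac4\delta\sum_ke_k,\qquad v_n=\frac{4e_n}{\delta},\qquad u_n=\frac{\delta}{4\lambda xy\,v_n}.
\]
The events $\{\sum_{k\le n}\xi_k>K\}$ and $\{\xi_n>v_n\}$, and the event in \eqref{quick} with $(u,v)=(u_n,v_n)$, each have $P_n$-measure at most $\delta/4$. By \eqref{PnDn} we can pick an outcome in $D_n$ outside all three.

Put $\ell_k=\log(e^7+G_k)$. For $k\le n$, the product of the first two terms of $\xi_k$ equals $r_k/\ell_k^3$, so $r_k\le\xi_k^2\ell_k^3$. For $k=n$ this gives $u_n<r_n\le v_n^2\ell_n^3$, that is,
\begin{equation}\label{enlow}
e_n\ge c/\ell_n .
\end{equation}
With $\ell=\max_{1\le k\le n}\ell_k$ it also gives $G_k\le KL_k^2\le Ky^2(K^2\ell^3)^{2n}$ for $1\le k\le n$. Thus $\ell\le Cn\log\ell$, and so $\ell\le Cn\log(n+1)$. The constants do not depend on $n$ or on the outcome. Now \eqref{enlow} yields $e_n\ge c/(n\log(n+1))$, which contradicts Step 2.
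\fproof

\subsection{Construction of spurious solutions}\label{sec23}

In the rest of Section \ref{sec2} we take $U'(x)=x^{-R}$ with $R>0$, and constant $b\in\RB$, $\sigma>0$. We consider three markets:
\begin{itemize}
\item[(J)] $N$ is a Poisson process of intensity $\lambda>0$, and $\gamma\ne0$ is constant;
\item[(I)] $\gamma=0$ and $\nu(\RB_0)=\infty$;
\item[(F)] $\gamma=0$ and $0<\nu(\RB_0)<\infty$.
\end{itemize}
Let $\pi$ be the unique root, with $1+\pi\gamma>0$, of
\[
b-R\sigma^2\pi+\lambda\gamma\big((1+\pi\gamma)^{-R}-1\big)=0,
\]
where the last term is omitted if $\gamma=0$. The root exists because the left side decreases from $+\infty$ to $-\infty$. The classical \emph{Merton controls} are
\[
h(t)=\pi X(t^-),\qquad\theta_0=-R\sigma\pi,\qquad\theta_1=(1+\pi\gamma)^{-R}-1 .
\]
Under them $\log G+R\log X$ has constant drift, no Brownian part and no jumps. We can thus fix $\alpha\in\RB$ such that
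\[
\Gamma(t):=e^{\alpha(T-t)}G(t)X(t)^R
\]
is constant whenever they are used. Condition \eqref{foc} reads $\Gamma(T)=1$. We shall start from $\Gamma>1$ and steer $\Gamma$ down to $1$ with probability one.

\begin{definition}[Segments and extensions]
A \emph{segment} consists of a stopping time $\tau$, bounded by a constant $t_0<T$, and a wealth process and a density on $[0,\tau]$. We require that both are bounded by a constant $k\ge1$, and that $\Gamma(0)>1$ and $\Gamma(\tau)>1$.

An \emph{extension} continues them to a wealth process and a density on $[0,T]$ so that $\Gamma(\eta)=1$ at a stopping time $\eta\in[\tau,T]$, the Merton controls are used after $\eta$, and
\begin{equation}\label{ext}
E[\Phi(X^*(\eta))+\Psi(G^*(\eta))]<\infty .
\end{equation}
\end{definition}

\begin{lemma}\label{spur}
Every extension is a spurious solution in $S^\Phi\times S^\Psi$.
\end{lemma}
\dproof
After $\eta$, the processes are multiplied by exponential L\'evy processes which are independent of $\FC_\eta$ and whose maxima have all moments. So \eqref{ext} gives a solution in $S^\Phi\times S^\Psi$.

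By Lemma \ref{verif}, the Merton pairs with $\Gamma(0)=1$ are optimal and determine the optimal terminal values. If $X$ were optimal, $G(T)=U'(X(T))$ would be the terminal value of the Merton density started at $e^{-\alpha T}x^{-R}$. Taking expectations would give $\Gamma(0)=1$. If $G$ were optimal, it would be the density of such a Merton pair $(\hat X,G)$, and $X(T)=\hat X(T)$. By H\"older's inequality $XG$ would be a martingale, so $x=\hat X(0)$, and again $\Gamma(0)=1$.
\fproof

We say that $(\Phi,\Psi)$ is \emph{flexible} if, for every segment and every $\eps>0$, there is an extension with
\begin{equation}\label{flexa}
E\Big[\Phi\Big(\sup_{\tau\le t\le\eta}|X(t)-X(\tau)|\Big)\Big]\le\eps,
\end{equation}
and there is another with
\begin{equation}\label{flexb}
P(|G(\eta)-G(\tau)|>\eps)\le\eps .
\end{equation}

\begin{proposition}[Simultaneous jumps]\label{simul}
In market {\rm(J)}, let $\Phi(x)=x^2$ and suppose that $\liminf_{y\to\infty}\Psi(y)/y^2=0$. Then $(\Phi,\Psi)$ is flexible.
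\end{proposition}
\dproof
Starting at $\tau$, we run stages $n=1,2,\dots$ until the first time $\eta$ at which $\Gamma=1$. Let $\iota=\operatorname{sgn}\gamma$. Stage $n$ has deterministic parameters $x_n,y_n,l_n>0$ and uses
\[
\sigma h=\iota x_n,\qquad G(t^-)\theta_0=-\iota y_n,\qquad G(t^-)\theta_1=\frac{\sigma y_n-\iota bG(t^-)}{\lambda|\gamma|}.
\]
These controls satisfy the equation in \eqref{Theta}. The stage ends at the first jump of $N$, at $\eta$, or after time $l_n$, whichever comes first. Before that, $X$ and $G$ are continuous solutions of linear equations, and they are positive because $\Gamma>1$.

\emph{Step 1: one stage.} The Brownian terms cancel in $Y:=X/x_n+G/y_n$. Before the jump,
\[
\frac{dY}{dt}=\frac{\iota(b-\lambda\gamma)}{\sigma}-\frac{\sigma-\iota bG/y_n}{|\gamma|},
\]
which is bounded as long as $Y\le1$. Suppose that $Y\le l_n$ at the start of the stage and that $l_n$ is small enough. Then $Y\le C_1l_n\le1$ and $|b|G\le\sigma y_n/2$ before the jump. In particular $\theta_1>0$. A jump raises $X$ by $|\gamma|x_n/\sigma$ and raises $G$ by an amount comparable to $y_n$, so it raises $\Gamma$. Hence
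\begin{equation}\label{stage}
X\le C_2x_n,\quad G\le C_2y_n\quad\text{throughout the stage},\qquad M\ge c\,x_ny_n\quad\text{after a jump}.
\end{equation}
Here $c$ and $C_1,C_2\ge1$ depend only on the market.

If the stage lasts for the full time $l_n$, then $X/x_n$, a Brownian motion with constant drift, stays in $(0,C_1l_n]$. Its increments over $\lfloor1/l_n\rfloor$ disjoint intervals of length $l_n^2$ are then all at most $C_1l_n$ in modulus. This has probability at most $Ce^{-c/l_n}$.

\emph{Step 2: the parameters.} Put $x_0=y_0=k$, fix $q_1>0$, and let
\[
q_n=2^{1-n}q_1,\qquad y_n=\frac{x_n}{q_n},\qquad l_n=C_2\Big(\frac{x_{n-1}}{x_n}+\frac{y_{n-1}}{y_n}\Big).
\]
By \eqref{stage}, $Y\le l_n$ at the start of stage $n$. Choose $x_n$ inductively, so large that $(x_n)$ and $(y_n)$ increase, $l_n$ is small enough for Step 1, and
\[
l_n\le2^{-n}(T-t_0),\qquad e^{-c/l_n}\le\frac1{x_ny_n},\qquad\Psi(x_n/q_{n+1})\le x_n^2 .
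\]
The first two inequalities hold for all large $x_n$, since $1/l_n$ is proportional to $x_n$. The third holds for arbitrarily large $x_n$, by the hypothesis on $\Psi$.

\emph{Step 3: integrability.} Let $A_n$ be the event that stage $n$ is run and ends with $\Gamma>1$. By Step 1 and the maximal inequality for $M$,
\[
P(A_n)\le C/(x_ny_n)=Cq_n/x_n^2,
\]
with $C$ independent of $q_1$. So only finitely many stages are run, and $\eta<T$. Off $A_1$ we have $X^*(\eta)\le C(1+q_1)$ and $G^*(\eta)\le C(1+1/q_1)$. Since $l_{n+1}\le2C_2x_n/x_{n+1}$ for $n\ge1$, on $A_n\setminus A_{n+1}$ we have $X^*(\eta)\le Cx_n$ and $G^*(\eta)\le Cx_n/q_{n+1}$. Therefore
\begin{equation}\label{Jcost}
E[X^*(\eta)^2+\Psi(G^*(\eta));A_1]\le C\sum_{n\ge1}q_n=2Cq_1,
\end{equation}
and \eqref{ext} holds.

On $[\tau,\eta]$, the process $\log G-\log G(\tau)+\frac12\int_\tau^\cdot\theta_0^2dt$ is bounded above by the local martingale $\int_\tau^\cdot dG/G(t^-)$. Also $-\log G\le C+R\log X^*(\eta)$ there, as $\Gamma\ge1$. Localization gives $E\int_\tau^\eta\theta_0^2dt<\infty$. Since $|\theta_1|\le C(1+|\theta_0|)$, \eqref{Theta} holds, and we have an extension.

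\emph{Step 4: approximation.} Let $z=\max(x_1,y_1)$. Before the first stage ends, $X/x_1$ and $G/y_1$ are Brownian motions with bounded drifts. Both stay positive, and one starts below $k/z$. By Brownian scaling, as $z\to\infty$, the duration of the stage is $O(z^{-2})$ in probability, and the oscillations of both processes before its end are $O(z^{-1})$ in probability. Off $A_1$, the oscillations of $X$ and $G$ on $[\tau,\eta]$ are thus $O(x_1/z)$ and $O(y_1/z)$ in probability.

Letting $q_1\to0$, we get \eqref{flexa} from bounded convergence off $A_1$ and from \eqref{Jcost}. Letting $q_1\to\infty$, we get \eqref{flexb}, since $P(A_1)\le C/z\to0$.
\fproof

When the price is continuous, $X$ and $G$ cannot jump together. We let them move in turn.

\begin{proposition}[Alternating moves]\label{stair}
The pair $(\Phi,\Psi)$ is flexible in market {\rm(I)} if \eqref{osgood} fails. It is flexible in market {\rm(F)} if $\Phi(x)=x^2$ and $\Psi=\Psi_\beta$ with $\beta>3$.
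\end{proposition}
\dproof
\emph{Step 1: levels.} For large $n$ we choose $x_n,y_n\uparrow\infty$ with $r_n:=y_n/y_{n-1}\in[2,n^2]$ and
\begin{equation}\label{ladder}
\sum_n\Big\{\frac1{y_{n-1}}\int_{x_{n-1}}^{x_n}\frac{d\Phi(\xi)}{\xi}+\frac{\Psi(y_n)}{x_ny_n}\Big\}<\infty .
\end{equation}
In (I), take $y_n=2^n$ and $\Phi(x_n)=\Psi(y_n)=:u_n$. Then $u_n\ge2u_{n-1}$, and $x_n/x_{n-1}$ is bounded. The $n$th term is at most
\[
C\,\frac{u_n-u_{n-1}}{x_ny_n}\le C\int_{u_{n-1}}^{u_n}\frac{du}{\Phi^{-1}(u)\Psi^{-1}(u)} .
\]
In (F), let $d=\min\{1,(\beta-3)/3\}$, $y_n=(n!)^{1+d}$ and $x_n=y_nn^{-2-2d}$. The $n$th term is at most $2n^{-1-d}+Cn^{2+2d-\beta}\le Cn^{-1-d}$. In this case we also have $\sum1/r_n<\infty$.

\emph{Step 2: two kinds of time window.} After $\tau$ write $G=ZL$, where $Z=\EC(\int_\tau^\cdot\theta_0dB)$ and $\theta_0=-b/\sigma$. The windows below have deterministic lengths. At the first time $\eta$ with $\Gamma=1$ we abandon them and switch to the Merton controls.

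In the $n$th \emph{Brownian window}, $\theta_1=0$. We use $h=a/G$ until $X$ reaches $x_n$, and $h=0$ afterwards. Here $a$ is a deterministic function of the elapsed time, bounded away from the end of the window, with $\int a^2dt=\infty$ over the window. We make the length at most $2^{-n}$, and so short that
\begin{equation}\label{vn}
\int\theta_0^2\,dt\le v_n\quad\text{over the window},
\end{equation}
where $v_n\le2^{-n}$ is chosen in Step 3. Under the equivalent measure with density $Z$, the process $X$ is a continuous local martingale. If trading went on to the end of the window, $X$ would stay in $(0,x_n)$ with infinite quadratic variation, which is impossible. So $X$ reaches $x_n$, or $\eta$ occurs, strictly before the end.

In the $n$th \emph{Poisson window}, with ratio $r\ge2$, we have $h=0$. Choose $D\subset\RB_0$ with $0<\nu(D)<\infty$. As a function of the elapsed time, let
\[
u'=\nu(D)\kappa(u),\quad u(0)=0,\qquad\kappa(u):=\min\{re^u-1,\ n^2r(1+u)^2\}.
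\]
The window ends when $u$ explodes. Its length $l$ satisfies
\[
\nu(D)\,l=\int_0^\infty\frac{du}{\kappa(u)}\le\log\frac r{r-1}+\frac1{n^2r}\le\frac3r .
\]
We use $\theta_1=\kappa(u)\one_D$ up to the first jump of $N$ with mark in $D$, and $\theta_1=0$ afterwards. Before that jump, $L$ equals its value at the start of the window times $e^{-u}$. The jump changes this factor to $e^{-u}(1+\kappa(u))\le r$. Without such a jump $L$ would tend to $0$, so $\eta$ occurs before the end. The probability that $N$ has a jump with mark in $D$ during the window is
\begin{equation}\label{pjump}
1-e^{-\nu(D)l}\le(1+n^{-2})/r .
\end{equation}
In (I) we choose $D$ so that $l\le2^{-n}$. In (F) we take $D=\RB_0$.

Fix a large $m$, with $x_m>k$ and $y_m\ge2k$. In variant (a) we begin at $\tau$ with the $m$th Poisson window, with ratio $y_m/k$. In variant (b) we omit it. Then, for $n=m+1,m+2,\dots$, we run the $n$th Brownian window, ending at $s_n$, and the $n$th Poisson window with ratio $r_n$, ending at $t_n$. Let $t_m$ be the start of the first Brownian window. The total length of the windows tends to $0$ as $m\to\infty$, so they fit before $T$. On $[\tau,t_n\wedge\eta]$ we have $X\le x_n$ and $L\le y_n$.

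\emph{Step 3: probabilities.} Let $A_n$ be the event that $L$ jumps in the $n$th Poisson window, with $A_m=\Omega$ in variant (b). Then $\{\eta>t_n\}\subset A_n$. For $n>m$ and $0<\xi\le x_n$, let $H_n(\xi)$ be the event that $\eta>t_{n-1}$ and $X\ge\xi$ somewhere in $[t_{n-1},s_n\wedge\eta]$. Then $A_n\subset H_n(x_n)$. Put
\[
F:=1+Z^{c_1},\qquad w_n:=E[F(t_n);A_n],\qquad\bar x_m:=k,\qquad\bar x_n:=x_n\ \ (n>m).
\]
Let $\varrho=Z(s_n)/Z(t_{n-1})$. Since $XZ$ is a supermartingale and $Z$ is a martingale,
\[
E[\varrho\one_{H_n(\xi)}\mid\FC_{t_{n-1}}]\le\one_{A_{n-1}}\,\bar x_{n-1}/\xi .
\]
By Lemma \ref{app}(ii), we can choose $v_n$ so small that the conditional expectation of $|\varrho-1|+|\varrho^{c_1}-1|$ is at most $n^{-2}\bar x_{n-1}/x_n$. Then
\begin{equation}\label{Bstep}
E[F(s_n);H_n(\xi)]\le(1+n^{-2})\,w_{n-1}\,\bar x_{n-1}/\xi .
\end{equation}
By Lemma \ref{app}(iii) and \eqref{pjump},
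\[
w_n\le e^{C(t_n-s_n)}(1+n^{-2})\,r_n^{-1}E[F(s_n);H_n(x_n)] .
\]
We iterate these two bounds. With $W:=y_mw_m$ and $C$ independent of $m$,
\begin{equation}\label{probs}
w_n\le\frac{CW}{x_ny_n},\qquad P(H_n(\xi))\le\frac{CW}{\xi\,y_{n-1}}\;;\;n>m .
\end{equation}
In variant (a) the same argument gives $w_m\le C/y_m$, so $W\le C$. In both variants $P(\eta>t_n)\to0$, so only finitely many windows are used.

\emph{Step 4: integrability.} By \eqref{probs},
\begin{equation}\label{Xcost}
E\big[(\Phi(X^*(\eta))-\Phi(k))^+\big]\le CW\Big\{\frac1{y_m}\int_k^{x_m}\frac{d\Phi(\xi)}\xi+\sum_{n>m}\frac1{y_{n-1}}\int_{x_{n-1}}^{x_n}\frac{d\Phi(\xi)}\xi\Big\}<\infty .
\end{equation}
On $A_n$, let $J_n$ be the time of the jump of $L$, with $J_m=\tau$ in variant (b). As $L$ does not increase between jumps,
\[
\sup_{t\ge\tau}\Psi(G(t))\le\Psi(k)\sup_{t\ge\tau}F(t)+\sum_{n\ge m}\one_{A_n}\Psi(y_n)\sup_{t\ge J_n}F(t).
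\]
Lemma \ref{app}(i) and the submartingale property of $F$ give
\[
E\Big[\sup_{t\ge J_n}F(t);A_n\Big]\le CE[F(J_n);A_n]\le Cw_n .
\]
So \eqref{ext} follows from \eqref{ladder}, \eqref{probs} and \eqref{Xcost}.

We turn to \eqref{Theta}. The integral $\int_\tau^T\theta_0^2dt$ is bounded. Let $\bar u$ be the last value of $u$ used in the $n$th Poisson window. Since $\Gamma\ge1$ up to that time, $\bar u\le C\log(x_ny_n)+\log\sup Z$. The window contributes
\[
\int\!\!\int\theta_1^2\,d\nu\,dt=\int_0^{\bar u}\kappa(u)du\le n^2r(1+\bar u)^3,
\]
which is integrable. For $n>m$ it is used only on $H_n(x_n)$, an event of probability at most $CWn^2/(x_ny_n)$. By the Cauchy--Schwarz inequality, its expected contribution is at most
\[
CW^{1/2}n^5(x_ny_n)^{-1/2}\log^3(x_ny_n).
\]
This is summable because $y_n\ge c2^n$. Thus we have an extension.

\emph{Step 5: approximation.} Let $m\to\infty$. In variant (a), $X$ is constant on $[\tau,\eta]$ off $A_m$, and $P(A_m)\to0$. The right side of \eqref{Xcost} tends to $0$ by \eqref{ladder} and Kronecker's lemma. This gives \eqref{flexa}.

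In variant (b), $P(H_{m+1}(x_{m+1}))\le4k/x_{m+1}\to0$ by \eqref{Bstep}. Off this event, $\eta\le s_{m+1}$ and $G(\eta)=G(\tau)Z(\eta)$. Now \eqref{vn} gives \eqref{flexb}.
\fproof

\subsection{The thresholds}

\begin{theorem}\label{main}
Let $U'(x)=x^{-R}$ with $R>0$, let $b$ and $\sigma>0$ be constant, and let $\Phi,\Psi$ be gauges.

\noindent{\bf a)} All solutions in $S^\Phi\times S^\Psi$ are optimal
\begin{enumerate}
\item in market {\rm(J)}, for $\Phi(x)=x^2$, if and only if $\liminf_{y\to\infty}\Psi(y)/y^2>0$;
\item in market {\rm(I)}, if and only if \eqref{osgood} holds;
\item in market {\rm(F)}, for $\Phi(x)=x^2$ and $\Psi=\Psi_\beta$, if and only if $\beta\le3$.
\end{enumerate}

\noindent{\bf b)} Suppose that we are in one of these three cases and that its condition fails. Let $\bar X\in S^\Phi$ be a wealth process and $\bar G$ a density which is a martingale, and assume that $\log\bar X$ and $\log\bar G$ have bounded jumps. Then there are spurious solutions $(X^j,G^j)\in S^\Phi\times S^\Psi$ with
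\[
X^j(0)=\bar X(0),\qquad E\big[\Phi\big((X^j-\bar X)^*\big)\big]\to0 .
\]
There is another such sequence with
\[
G^j(0)=\bar G(0),\qquad E|G^j(T)-\bar G(T)|\to0 .
\]
\end{theorem}
\dproof
{\bf a)} Sufficiency follows in (i) from the Cauchy--Schwarz inequality, and in (ii) and (iii) from Propositions \ref{test} and \ref{finite}. If the condition fails, $(\Phi,\Psi)$ is flexible by Proposition \ref{simul} or \ref{stair}. We then extend a segment with $\tau=0$ and apply Lemma \ref{spur}.

\medskip\noindent{\bf b)} Let $\hat X$ and $\hat G$ be the Merton wealth and density started at $1$. Let $\tau_j$ be the minimum of $T-1/j$ and the first time at which $\bar X$ or $\hat G$ leaves $[1/j,j]$. Then $\tau_j\to T$ a.s., and on $[0,\tau_j]$ both processes are bounded and bounded away from $0$. Thus $(\bar X,y\hat G)$ is a segment on $[0,\tau_j]$ for large $y$. Let $(X^j,G^j)$ be an extension satisfying \eqref{flexa} with $\eps=1/j$, and denote the supremum there by $\Delta_j$. Then
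\[
(X^j-\bar X)^*\le\sup_{t\ge\tau_j}|\bar X(t)-\bar X(\tau_j)|+\Delta_j+\sup_{t\ge\eta}|X^j(t)-X^j(\eta)| .
\]
The first term tends to $0$ a.s.\ and is at most $\bar X^*$. For the third, let $f(t)$ be the sum of the moments of orders $c_0$ and $c_1$ of $(\hat X-1)^*(t)$. The function $f$ is bounded and increasing, and $f(0^+)=0$. Conditioning on $\FC_\eta$, we see that the expectation of $\Phi$ of the third term is at most
\[
E[\Phi(X^j(\eta))f(T-\tau_j)]\le CE\big[(\Phi(\bar X^*)+\Phi(\Delta_j))f(T-\tau_j)\big]\to0 .
\]
This proves the first assertion.

For the second, define $\tau_j$ in the same way from $\bar G$. Pair $\bar G$ with a large constant wealth, and take an extension satisfying \eqref{flexb} with $\eps=1/j$. Then $G^j(T)=G^j(\eta)\hat G(T)/\hat G(\eta)\to\bar G(T)$ in probability. These positive variables have the same mean, so they converge in $L^1$.
\fproof

\begin{remark}\rm
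When $\Phi(x)=x^2$, It\^o's formula for $X^2$ shows that the spurious solutions have $E\int_0^Th^2dt<\infty$. Their portfolios therefore meet every admissibility requirement of \cite[Definition 2.1]{OS} except \eqref{L2}, and their scenarios belong to the class used there.

They can nevertheless be arbitrarily bad. Let $\bar X$ hold a constant fraction $\bar\pi$ in the stock, with $\bar\pi\gamma\ge0$. The explicit formula for $\bar X$ shows that $E[U(\bar X(T))]\to U(0^+)$ as $|\bar\pi|\to\infty$. Since $U(\xi)\le U(1)+\xi$, Fatou's lemma and part b) give solutions, with prescribed initial capital, whose expected utilities tend to $U(0^+)$.
\end{remark}

\section{Robust duality}\label{sec3}

\subsection{Model uncertainty setup}

We return to a general utility function and a market satisfying \eqref{bdd}. Let $\rho:\RB\to[0,\infty)$ be convex and $C^1$, with $\rho(0)=0$. For predictable $\mu$, the \emph{$\mu$-market} is obtained by replacing $b$ with $b+\mu$ in \eqref{X} and \eqref{Theta}. If it has a density, then \eqref{bdd} and \eqref{Theta} imply
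\begin{equation}\label{mu2}
E\int_0^T\mu^2(t)dt<\infty .
\end{equation}
The \emph{robust dual problem} of \cite{OS} is to minimize
\[
E\Big[V(G(T))+\int_0^T\rho(\mu(t))dt\Big]
\]
over all $\mu$ and all densities $G$ of the $\mu$-market with $G(0)=y$.

\begin{definition}[Robust solutions]
A \emph{robust solution} is a triple $(X,G,\mu)$ such that $(X,G)$ is a solution in the $\mu$-market, $E\int_0^T\rho(\mu)dt<\infty$, and
\begin{equation}\label{robfoc}
\rho'(\mu(t))+h(t)G(t^-)=0\qquad dt\times dP\text{-a.e.}
\end{equation}
\end{definition}
These are the equations of \cite[Propositions 3.2 and 3.4]{OS}, without square integrability of $X$ and $G$. The proofs of Lemma \ref{verif} and Proposition \ref{test} use no bound on the drift, so both results apply in the $\mu$-market.

\subsection{The critical growth of the penalty}

The decisive condition is
\begin{equation}\label{quad}
\limsup_{|m|\to\infty}\rho(m)/m^2<\infty .
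\end{equation}

\begin{proposition}[At most quadratic penalties]\label{subq}
Assume \eqref{bdd} and \eqref{quad}. For every robust solution, $(X,G)$ has zero defect and is optimal in the $\mu$-market. If $U=\log$, then $(G,\mu)$ also solves the robust dual problem.
\end{proposition}
\dproof
Convexity and \eqref{quad} give $|\rho'(m)|\le C(1+|m|)$. By \eqref{mu2} and \eqref{robfoc},
\begin{equation}\label{hG}
E\int_0^Th^2(t)G^2(t)dt<\infty .
\end{equation}
Let $dQ=y^{-1}G(T)dP$. Under $Q$, the process $B^Q=B-\int\theta_0dt$ is a Brownian motion, and $N$ has compensator $(1+\theta_1)d\nu\,dt$. Denoting the compensated measure by $\tN^Q$, we have
\[
dX=h\sigma\,dB^Q+\int h\gamma\one_{\{\theta_1\le1\}}\tN^Q(dt,d\zeta)+\int h\gamma\one_{\{\theta_1>1\}}\tN^Q(dt,d\zeta).
\]
For $0<\eps<y$, let $\tau=\inf\{t:G(t)<\eps\}\wedge T$. The first two integrals, stopped at $\tau$, are square integrable $Q$-martingales, because
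\[
E_Q\int_0^\tau h^2\Big(\sigma^2+2\int\gamma^2d\nu\Big)dt\le\frac C\eps E\int_0^Th^2G^2dt<\infty .
\]
The third is a $Q$-martingale of integrable variation. Indeed, by \eqref{Theta} and \eqref{hG},
\[
E_Q\int_0^T\!\!\int|h\gamma|\one_{\{\theta_1>1\}}(1+\theta_1)d\nu\,dt\le CE\int_0^T|hG|\Big(\int\theta_1^2d\nu\Big)^{1/2}dt<\infty .
\]
Hence $xy=E[X(\tau)G(\tau)]\le E[M(T)]+\eps E[X^*]$. Letting $\eps\to0$ gives $\delta=0$, and Lemma \ref{verif} applies.

Now let $U=\log$. Then $M\equiv1$, so the fraction $\pi:=h/X(t^-)$ equals $-\rho'(\mu)$. Let $(\tilde G,\tilde\mu)$ be a competitor. The process $\tilde X=X\exp\int_0^\cdot\pi(\tilde\mu-\mu)dt$ is a wealth process of the $\tilde\mu$-market. By convexity of $\rho$,
\[
\log\tilde X(T)+\int_0^T\rho(\tilde\mu)dt\ge\log X(T)+\int_0^T\rho(\mu)dt .
\]
We combine this with $V(\tilde G(T))\ge\log\tilde X(T)-\tilde X(T)\tilde G(T)$ and take expectations. Since $E[\tilde X(T)\tilde G(T)]\le xy=1$ and $V(G(T))=\log X(T)-1$, the last assertion follows.
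\fproof

\begin{proposition}[All other penalties]\label{superq}
Let $U=\log$, and suppose that \eqref{quad} fails. Let the market and $(\Phi,\Psi)$ be as in Proposition \ref{stair}. For all $x,y>0$ with $xy>1$ there is a robust solution starting at $(x,y)$ such that $(X,G)$ belongs to $S^\Phi\times S^\Psi$ and is spurious in the $\mu$-market.
\end{proposition}
\dproof
We run the construction of Proposition \ref{stair} with $\tau=0$, $\Gamma=XG$ and $\theta_0=-(b+\mu)/\sigma$, and choose $\mu$ so that \eqref{robfoc} holds.

Before $\eta$, we put $\mu=0$ whenever $h=0$; note that $\rho'(0)=0$. After $\eta$, we let $\mu$ be the unique root $\hat\mu$ of
\begin{equation}\label{muhat}
\rho'(\hat\mu)+(b+\hat\mu)/\sigma^2=0,
\end{equation}
and use the Merton controls for the drift $b+\hat\mu$. They keep $XG=1$ and give $hG=(b+\hat\mu)/\sigma^2$, as required.

It remains to design the Brownian windows. We have $\rho(m)\le m\rho'(m)$, and \eqref{quad} fails. So for any $\eps\in(0,1)$ there are $m_j$ with $|m_j|\ge1$ and
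\[
0<m_j/\rho'(m_j)\le\eps2^{-j}\;;\;j\ge1 .
\]
Let the window consist of consecutive intervals of lengths $\rho'(m_j)^{-2}$. On the $j$th interval, as long as trading continues, put $a=-\rho'(m_j)$ and $\mu=m_j$. Then $h=a/G$ satisfies \eqref{robfoc}. Each interval contributes $1$ to $\int a^2dt$, whereas
\[
\sum_j\frac{1+m_j^2+\rho(m_j)}{\rho'(m_j)^2}\le3\eps .
\]
For small $\eps$, the $n$th window thus satisfies \eqref{vn}, and its length and the penalty incurred in it are at most $2^{-n}$.

The proof of Proposition \ref{stair} uses the drift only through \eqref{vn}, the boundedness of $\theta_0$ outside the Brownian windows, and the equation $dX=h\sigma(dB-\theta_0dt)$. All three hold here. We obtain a robust solution with $(X,G)\in S^\Phi\times S^\Psi$ and bounded total penalty.

In the $\mu$-market, the pairs $(x'/Z,\,Z/x')$ with $x'>0$ are solutions with zero defect. Their maxima have all moments, because $\int_0^T\theta_0^2dt$ is bounded. Using them in place of the Merton pairs in the proof of Lemma \ref{spur}, we see that $(X,G)$ is spurious, since $xy\ne1$.
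\fproof

\begin{theorem}\label{robust}
Let $\rho:\RB\to[0,\infty)$ be convex and $C^1$, with $\rho(0)=0$. The following are equivalent.
\begin{enumerate}
\item The penalty satisfies \eqref{quad}.
\item For every utility function and every market satisfying \eqref{bdd}, the wealth process of each robust solution is optimal in its $\mu$-market.
\item For $U=\log$ and some market of type {\rm(I)} or {\rm(F)}, each robust solution solves the robust dual problem.
\end{enumerate}
If they fail, then for $U=\log$ in market {\rm(I)}, all robust solutions in $S^\Phi\times S^\Psi$ are optimal in their $\mu$-markets if and only if \eqref{osgood} holds.
\end{theorem}
\dproof
By Proposition \ref{subq}, (i) implies (ii) and (iii). If (i) fails, Proposition \ref{superq} contradicts both (ii) and (iii), because a solution of the robust dual problem must solve the dual problem of its own $\mu$-market. The last statement follows from Propositions \ref{test} and \ref{superq}.
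\fproof

\subsection{An illustrating example}

\begin{example}\rm
Take market (I) or (F) with $\sigma=1$, and let $U=\log$ and $\rho(m)=|m|^r/r$ with $r>1$.

If $r\le2$, every robust solution has $XG\equiv1$. Then $G=1/X$ is continuous, so $\theta_1=0$, and the fraction invested is $b+\mu=-\rho'(\mu)$. Hence $\mu$ is the constant in \eqref{muhat}, and there is exactly one robust solution for each initial capital $x$. For $r=2$ the fraction is $b/2$, in agreement with \cite[Example 3.1]{OS}.

If $r>2$, this solution with constant $\mu$ still exists. But for the same $x$ and every $y>1/x$ there is a further robust solution, with $X\in S^2$ and $G(T)\in L^q$ for all $q<2$. Its portfolio is not a best response to its own drift, and it does not solve the robust dual problem.
\end{example}

\appendix
\section{Estimates for Brownian exponentials}

The following standard facts were used in Proposition \ref{stair}.

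\begin{lemma}\label{app}
Let $Z=\EC(\int\theta_0dB)$, and let $s\le t$ be stopping times with $\int_s^t\theta_0^2du\le v$ for a constant $v$. Put $\varrho=Z(t)/Z(s)$, and let $p\ge1$.
\begin{enumerate}
\item $E[\sup_{s\le u\le t}Z(u)^p\mid\FC_s]\le C(p,v)Z(s)^p$.
\item If $v\le1$, then $E[|\varrho^p-1|\mid\FC_s]\le C(p)\sqrt v$.
\item Suppose that $t-s=l$ is deterministic and $\nu(D)<\infty$. Then
\[
E\big[\varrho^p\one_{\{N((s,t]\times D)\ge1\}}\mid\FC_s\big]\le e^{p(p-1)v/2}(1-e^{-\nu(D)l}).
\]
\end{enumerate}
\end{lemma}
\dproof
We have $\varrho^p\le e^{p(p-1)v/2}\EC(p\int_s^\cdot\theta_0dB)(t)$, and the last factor has conditional mean $1$. Together with Jensen's inequality this gives $1\le E[\varrho^p\mid\FC_s]\le e^{p(p-1)v/2}$. Doob's inequality now yields (i), and the bound $E[(\varrho^p-1)^2\mid\FC_s]\le e^{p(2p-1)v}-1$ yields (ii). For (iii), change measure by the continuous density $\EC(p\int_s^{\cdot\wedge t}\theta_0dB)$, which leaves the compensator of $N$ unchanged.
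\fproof

\begin{thebibliography}{99}

\bibitem{AFS} K. Astala, D. Faraco and L. Sz\'ekelyhidi Jr.: Convex integration and the $L^p$ theory of elliptic equations. Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) 7 (2008), 1--50.

\bibitem{AGY} J. Az\'ema, R. F. Gundy and M. Yor: Sur l'int\'egrabilit\'e uniforme des martingales continues. S\'eminaire de Probabilit\'es XIV, Springer (1980), 53--61.

\bibitem{CK} A. \v{C}ern\'y and J. Kallsen: A counterexample concerning the variance-optimal martingale measure. Math. Finance 18 (2008), 305--316.

\bibitem{DS} F. Delbaen and W. Schachermayer: A simple counterexample to several problems in the theory of asset pricing. Math. Finance 8 (1998), 1--11.

\bibitem{Fa} D. Faraco: Milton's conjecture on the regularity of solutions to isotropic equations. Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 20 (2003), 889--909.

\bibitem{F} H. F\"ollmer: The exit measure of a supermartingale. Z. Wahrsch. Verw. Gebiete 21 (1972), 154--166.

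\bibitem{FMW} C. Frei, M. Mocha and N. Westray: BSDEs in utility maximization with BMO market price of risk. Stochastic Process. Appl. 122 (2012), 2486--2519. arXiv:1107.0183.

\bibitem{HHIRZ} U. Horst, Y. Hu, P. Imkeller, A. R\'eveillac and J. Zhang: Forward-backward systems for expected utility maximization. Stochastic Process. Appl. 124 (2014), 1813--1848. Numbering as in arXiv:1110.2713.

\bibitem{HR} H. Hulley and J. Ruf: Weak tail conditions for local martingales. Ann. Probab. 47 (2019), 1811--1825. arXiv:1508.07564.

\bibitem{KS} D. Kramkov and W. Schachermayer: The asymptotic elasticity of utility functions and optimal investment in incomplete markets. Ann. Appl. Probab. 9 (1999), 904--950.

\bibitem{OS} B. {\O}ksendal and A. Sulem: Dynamic robust duality in utility maximization. Appl. Math. Optim. 75 (2017), 117--147. Numbering as in the preprint of 24 August 2015.

\bibitem{S} W. Schachermayer: A counterexample to several problems in the theory of asset pricing. Math. Finance 3 (1993), 217--229.

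\end{thebibliography}

\end{document}
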